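# Guiding vector fields for the distributed motion coordination of constant-airspeed robots: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when robots that can steer, but cannot change their airspeeds, can follow given paths in formation. The robots move in $\mathbb R^n$, $n\ge2$, with limited turn rates, in a known constant wind slower than their airspeeds. They communicate over a fixed directed graph. Their paths may be different, open or self-intersecting. We assume that the paths are $C^3$ and that the formation can be flown with some margin in turn rate.

Call a path *taut* if its velocity on $[0,\infty)$ is the sum of a function of bounded variation and a square-integrable function, as for a line or a parabola. We prove that a distributed algorithm can make the formation uniformly stable and attractive if and only if the graph has a root and every robot with a taut path is a root. Necessity holds for all deterministic algorithms, even locally. Sufficiency holds globally, through a singularity-free guiding vector field in which each robot broadcasts one scalar.

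For bounded paths, convergence is exponential. If ground velocities are measured, a small disturbance of size $\bar d$ then leaves an error $O(\bar d)$. For straight lines and a strongly connected graph the error is $O(\sqrt{\bar d})$, and no algorithm improves this exponent.

## I. Introduction

In long surveying and monitoring missions, each aircraft of a team must hold both its route and its timing relative to the others. The theory of coordinated path following assigns the first task to steering and the second to speed. A fixed-wing aircraft in cruise, however, has little or no speed authority, and its turn rate is limited. A basic question is for which paths and communication graphs steering alone can do both jobs. This paper answers it for fixed graphs and for formations that can be flown with a turn-rate margin.

### A. Related work

Yao, Garcia de Marina, Sun and Cao [1] couple the virtual coordinates of singularity-free guiding vector fields [2] by consensus. They prove global coordination on general paths for the integral curves of their field. Like other coordinated path-following laws [3], [4], these curves change speed.

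For constant-speed aircraft, [1, Theorem 3] proves that the heading aligns with the field, under conditions on the field and on the saturation periods. It does not prove coordination. In the flight tests of [1], an aircraft that was ahead waited for its partner by leaving its path. This effect cannot always be relied on. For two aircraft flying along one straight line, the field is parallel to the line, so following it never changes their separation.

Steering-only coordination has been proved for special planar geometries. These include circles [5], simple closed curves [6], convex loops [7] and polar curves [8]. The method of [9] adjusts the radius of a circle. Its recent development [10] treats circles and ellipses over undirected trees, with explicit regions of attraction, using a dilation available for star-shaped curves. On parallel lines, [11] combines weaving with a one-sided consensus law.

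Other recent studies with constant speeds address simultaneous arrival by max-consensus [12] and synchronous planning in wind [13]. In [14], the field of [1] is combined with collision avoidance and curvature limits, without a convergence theorem. To our knowledge, no earlier result gives global coordination on general paths under these constraints, or says when coordination is impossible.

### B. Contributions

The paper has two main results. The first is an exact solvability condition (Theorem 1). For single integrators, consensus is possible exactly when the graph has a root [15]. With steering alone, one further condition appears: every robot on a taut path must be a root.

The second is a guiding vector field that works whenever this condition holds (Theorem 2). Under Assumption 1 below, it has four features.

1. It converges from all initial positions, headings and path parameters.
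2. It respects the turn-rate limits, however small the positive margin is.
3. Each robot broadcasts one scalar and tunes one gain, independently of the size of the team.
4. On a connected undirected graph, the setting of [1], it needs no further condition on the paths.

We also give rates and disturbance bounds for broad classes of paths, together with lower bounds that apply to all algorithms (Theorems 3 and 4).

Several ingredients are borrowed. Virtual coordinates and heading feedforward come from [1], [2]. Changing lane to change timing appears in [6], [9], [10], and waiting for slower robots in [11], [12]. Our consensus estimate adapts the max–min argument of [16]. The duality in Appendix B is akin to that between taut strings and total variation [17].

Section II fixes the model, and Section III states the solvability condition. Section IV constructs the vector field. Section V treats rates and disturbances, and Section VI concludes. Proofs are in the appendices.

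## II. Preliminaries

### A. Notations

There are $N\ge2$ robots. A subscript $i$ refers to Robot $i$ and is dropped when only one robot is discussed. The Euclidean norm is $|\cdot|$, and $a_+:=\max\{a,0\}$. Dots denote time derivatives, and primes denote derivatives of functions of one variable. The positive constants $C$ and $\kappa$ may change from line to line.

### B. Graph theory

The communication graph $\mathcal G$ is fixed and directed. We write $j\in\mathcal N_i$ if Robot $i$ receives information from Robot $j$. Robot $j$ *reaches* Robot $i$ if $j=i$ or information can travel from $j$ to $i$ along edges. A *root* is a robot that reaches every robot.

If $i$ is a root, so is every $j\in\mathcal N_i$. All robots are roots exactly when $\mathcal G$ is strongly connected.

### C. Constant-airspeed model and flight time

Robot $i$ has position $p_i\in\mathbb R^n$ and unit heading $h_i$, and obeys

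$$
\dot p_i=W+v_ih_i,\qquad \dot h_i=u_i,\qquad u_i\perp h_i,\quad |u_i|\le\bar u_i. \tag{1}
$$

The airspeed $v_i$ and the wind $W$ are known constants with $|W|<v_i$. For $n=2$ and $W=0$, this is the Dubins car.

The possible ground velocities form the sphere $\mathcal S=\{b:|b-W|=v\}$. The *flight time* $F(a)$ of a displacement $a$ is the unique $\tau\ge0$ with $|a-\tau W|=\tau v$. This is Zermelo's navigation metric [18]. In still air, $F(a)=|a|/v$.

The function $F$ is the gauge of the ball bounded by $\mathcal S$. Hence it is convex, positively homogeneous and smooth away from $0$, and $\mathcal S=\{F=1\}$. With $V:=v+|W|$, we have $|a|/V\le F(a)\le|a|/(v-|W|)$.

Since $\tau\mapsto\tau v-|a-\tau W|$ has slopes in $[v-|W|,V]$,

$$
|a-W|-v=\Lambda\,(F(a)-1)\quad\text{for some }\Lambda\in[v-|W|,V]. \tag{2}
$$

For $b\in\mathcal S$ we have $\nabla F(b)=(b-W)/((b-W)\cdot b)$, and the denominator lies in $[v(v-|W|),vV]$. For $a\in\mathbb R^n$ and $b,\tilde b\in\mathcal S$, convexity and direct calculation give

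$$
\nabla F(b)\cdot a\le F(a),\qquad 1-\nabla F(b)\cdot\tilde b=\frac{|b-\tilde b|^2}{2\,(b-W)\cdot b}. \tag{3}
$$

## III. Distributed motion coordination on desired paths by steering alone

### A. Mathematical problem formulation

Robot $i$ has a desired path $f_i:\mathbb R\to\mathbb R^n$ and a virtual coordinate $w_i\in\mathbb R$. The team is in formation when each robot is at $f_i(w_i)$, is aligned with its path, and all $w_i$ agree.

**Assumption 1.** Each $f_i$ is $C^3$, $f_i'(s)\in\mathcal S_i$ for all $s$, and $\sup_s|f_i''(s)|<v_i\bar u_i$.

*Remark 1.* The condition $f_i'\in\mathcal S_i$ says that the parameter is flight time. In [1], a formation is given by arbitrary parameterizations and offsets $w_i^*$. If the robots (1) can fly it at all, as $p_i(t)=f_i(w(t)+w_i^*)$, then taking $t$ as the new parameter gives our form. For example, $f_i(s)=f(s+w_i^*)$ prescribes time headways on a common path $f$.

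The *composite error* is

$$
E:=\max_i|p_i-f_i(w_i)|+\max_i|W+v_ih_i-f_i'(w_i)|+\max_{i,j}|w_i-w_j|. \tag{4}
$$

An *algorithm* assigns to each initial condition $(p_i(0),h_i(0),w_i(0))_{i=1}^N$ a solution of (1) on $[0,\infty)$ and continuous functions $w_i(t)$. It is *distributed* if the trajectory $(p_i,h_i,w_i)$ depends only on the initial data of the robots that reach $i$. This allows memory, discontinuous or time-varying laws, unlimited messages, and knowledge of the whole graph and all paths.

**Problem 1** (Multi-robot path following by steering). Find a distributed algorithm with two properties.

1. (**Uniform stability**) For each $R>0$ there is $\delta>0$ such that $E(0)\le\delta$ implies $E(t)\le R$ for all $t\ge0$.
2. (**Path following and motion coordination**) $E(t)\to0$ as $t\to\infty$.

The problem is solved *globally* if the second property holds for all initial conditions. It is solved *locally* if that property holds whenever $E(0)\le\delta_0$, for some $\delta_0>0$. Neither $\delta$ nor $\delta_0$ may depend on where along the paths the team starts.

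### B. Taut and slack paths

A robot can always lose time by weaving, but it can gain time only by taking shortcuts. The next definition identifies the paths on which shortcuts run out.

**Definition 1.** A path $f$ is *taut* if $f'=b+l$ on $[0,\infty)$, where $b$ has finite total variation and $l\in L^2$. Otherwise it is *slack*. It is *uniformly curved* if there are $L>0$ and $\theta<1$ such that

$$
F\big(f(s+L)-f(s)\big)\le\theta L\qquad\text{for all }s\in\mathbb R. \tag{5}
$$

Tautness depends only on the tail of the path. For a taut path, $b$ has a limit at infinity, and this limit lies on $\mathcal S$ because $l\in L^2$. The quotient $(f(s+L)-f(s))/L$ tends to the same limit. Hence uniformly curved paths are slack.

*Example 1.* Every bounded path is uniformly curved, whether or not it is closed or simple. So is every path with periodic, nonconstant $f'$, such as a helix or a sinusoid. Lines, parabolas and all other paths of finite total curvature are taut.

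*Example 2.* Let $W=0$, $v=1$ and $f'=(\cos\vartheta,\sin\vartheta)$. If $f$ is taut, integration by parts shows that $\int_1^S f'\cdot\zeta'\,ds$ is bounded in $S$ whenever $\zeta$ is bounded and $\zeta'\in L^2$.

The logarithmic spiral, with $\vartheta=\log s$ for $s\ge1$, fails this test for $\zeta=(-\sin\vartheta,\cos\vartheta)$. It is therefore slack, although its curvature tends to zero.

The path with $\vartheta=s^{-a}\sin s$ for $s\ge1$, where $a>0$, is taut exactly when $a>1/2$. In that case $f'-(1,0)\in L^2$. For $a\le1/2$, the test fails for $\zeta=(0,(1-\cos s)/(\sqrt k\log k))$ on $[2\pi k,2\pi(k+1)]$, $k\ge2$, extended by zero.

### C. Solvability analysis

**Theorem 1** (Motion coordination by steering alone). *Under Assumption 1, the following are equivalent.*

1. *Some distributed algorithm solves Problem 1 locally.*
2. *The graph $\mathcal G$ has a root, and every robot whose path is taut is a root.*
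3. *Problem 1 is solved globally by the controller of Section IV, for suitable lane fields and gains.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Under Assumption 1, Problem 1 is globally solvable if $\mathcal G$ is strongly connected. If all paths are bounded, it is globally solvable if and only if $\mathcal G$ has a root.*

*Proof.* In the first case all robots are roots. In the second, no path is taut. ∎

For instance, a leader–follower pair with a one-way link can be stabilized on a figure eight or a logarithmic spiral, but not on a parabola. The impossibility uses the stability requirement. We do not claim it for algorithms that allow large excursions after arbitrarily small errors.

## IV. Coordinating guiding vector field for constant-airspeed robots

### A. Lane fields

To change its timing, a robot flies along a displaced curve $f+\alpha z$. One unit of the parameter then takes time $F(f'+\alpha z')$.

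**Definition 2.** A *lane field* is a $C^3$ map $z:\mathbb R\to\mathbb R^n$ with $z,z',z''$ bounded. It is a *waiting* field if, for some continuous $G\ge0$ with $\inf_{k\in\mathbb Z}\int_k^{k+1}G>0$,

$$
F(f'+\alpha z')-1\ge\alpha^2G\qquad(0\le\alpha\le1). \tag{6}
$$

It is a *two-way* field if, for some continuous $G\ge0$ with $\int_0^\infty G=\infty$,

$$
\operatorname{sign}(\alpha)\,\big(F(f'+\alpha z')-1\big)\ge|\alpha|\,G\qquad(|\alpha|\le1). \tag{7}
$$

**Lemma 1.** *Let $f$ satisfy Assumption 1.*

1. *It has a waiting field.*
2. *If it is slack, it has a two-way field.*
3. *If it satisfies (5), then $z(s)=f(s)-\frac1L\int_s^{s+L}f$ is a two-way field with $G\ge1-\theta$.*

*Proof.* See Appendix B. ∎

For a bounded path, the dilation $z=f-p_0$ about any point $p_0$ is a two-way field with $G\equiv1$. For a line, $\sin s$ times a unit vector orthogonal to $f'-W$ is a waiting field.

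Each robot fixes one lane field and is called a *waiting robot* or a *two-way robot* accordingly.

### B. Coordination component and vector field

Each robot has a gain $\varepsilon\in(0,1)$ and three virtual coordinates $w,x,\mu$, with $x(0)=\mu(0)=0$. It broadcasts its *schedule* $y:=w-x+\mu$. Roughly, $x$ is the robot's lead over its schedule, and $\mu$ is a filtered copy of the coordination function

$$
c_i:=\frac{\varepsilon_i}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\varphi_i(y_j-y_i). \tag{8}
$$

Here $\varphi_i=\tanh$ for a two-way robot, and $\varphi_i=\min\{\tanh,0\}$ for a waiting robot. We set $c_i=0$ if $\mathcal N_i$ is empty.

The lead selects the lane through $\alpha(x):=\varepsilon\tanh x$. Define the reference point, the error and the bounded correction by

$$
q:=f(w)+\alpha(x)z(w),\qquad\Phi:=p-q,\qquad\sigma:=\frac{\varepsilon\Phi}{\sqrt{1+|\Phi|^2}}.
$$

Also put

$$
A:=f'(w)+\alpha(x)z'(w),\qquad B:=A+\alpha'(x)z(w),
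$$

$$
D:=(1+\mu)A-W,\qquad P:=v^2-|D|^2 .
$$

If $(w,x)$ moves at the rates $(1+\mu+X,X)$, then $q$ moves with velocity $g:=(1+\mu)A+XB$. We choose $X$ so that this velocity is flyable, that is, $g\in\mathcal S$. This is the quadratic equation $|D+XB|^2=v^2$, whose small root is

$$
X:=\frac{P}{D\cdot B+\sqrt{(D\cdot B)^2+|B|^2P}}. \tag{9}
$$

The *coordinating guiding vector field*, in the coordinates $(p,w,x,\mu)$ with $|\mu|\le\varepsilon$, is

$$
\chi:=\rho\,\big(g-\sigma,\;\;1+\mu+X,\;\;X,\;\;c-\mu\big),\qquad\rho:=\frac1{F(g-\sigma)}. \tag{10}
$$

The last three entries define $\dot w,\dot x,\dot\mu$. The first lies on $\mathcal S$, so it never vanishes and defines the desired heading $h_d:=(\rho(g-\sigma)-W)/v$.

The purpose of this construction is the pair of exact identities

$$
\dot q=\rho g,\qquad\dot y=\rho\,(1+c). \tag{11}
$$

Since $\rho=1$ when $\Phi=0$, the schedule of a robot on its lane behaves as a single integrator, whatever the shape of the path.

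### C. Heading controller and convergence analysis

Let $\psi\in[0,\pi]$ be the angle between $h$ and $h_d$. The input is

$$
u=\Omega h+\varepsilon\psi\,\frac{h_d-h\cos\psi}{\sin\psi},\qquad\Omega:=\dot h_dh_d^\top-h_d\dot h_d^\top. \tag{12}
$$

The derivative $\dot h_d$ follows by the chain rule from $\dot p$ and (10), so it needs no further messages.

The second term of $u$ extends smoothly by zero at $\psi=0$. The value $\psi=\pi$ can occur only at $t=0$. In that case the fraction is replaced by a unit vector orthogonal to $h$, chosen by any fixed local rule.

**Theorem 2** (Global coordination within the turn-rate limits). *Let Assumption 1 hold. Suppose that $\mathcal G$ has a root and that every waiting robot is a root. There are $\varepsilon_i^*>0$, depending only on $W,v_i,\bar u_i,f_i,z_i$, such that the following holds whenever $0<\varepsilon_i\le\varepsilon_i^*$.*

*The controller (8)–(12) is well defined for all time, satisfies $|u_i|\le\bar u_i$, and solves Problem 1 globally. Moreover, all $w_i(t)-t$ converge to one finite constant.*

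*Proof.* See Appendix C. ∎

*Remark 2.* The aircraft model of [1] has constant horizontal speed and a free climb rate. If the horizontal projections of the paths satisfy Assumption 1, apply Theorem 2 to them. The input $\dot p_3=f_3'(w)\dot w-\tanh(p_3-f_3(w))$ then regulates the altitude $p_3$ to the altitude $f_3(w)$ of the path.

## V. Convergence rates and robustness

To model gusts and airspeed mismatch, let

$$
\dot p_i=W+v_ih_i+d_i(t),\qquad|d_i(t)|\le\bar d, \tag{13}
$$

where $d_i$ is continuous. We assume that each robot measures its ground velocity $\dot p_i$ and uses it to compute $\dot h_d$.

**Theorem 3** (Rates and disturbances). *In the setting of Theorem 2, suppose that every two-way robot uses a lane field with $\inf G>0$.*

1. *Without disturbances, $E(t)=O(1/t)$. If there is no waiting robot, then for each $R$ there are $C,\lambda>0$ such that $E(t)\le Ce^{-\lambda t}E(0)$ whenever $E(0)\le R$.*
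2. *There are $d_0,C>0$, independent of the initial condition, such that under (13) with $\bar d\le d_0$ the turn-rate limits hold and $\limsup_{t\to\infty}E\le C\sqrt{\bar d}$. If there is no waiting robot, then $\limsup_{t\to\infty}E\le C\bar d$.*

*Proof.* See Appendix D. ∎

On a strongly connected graph all robots may wait, so the bounds $O(1/t)$ and $O(\sqrt{\bar d})$ are available for all paths satisfying Assumption 1. The better bounds are available when all paths are uniformly curved. The next theorem shows that they cannot hold in general.

**Theorem 4** (Limits for all algorithms). *Under Assumption 1, the following hold even for centralized algorithms.*

1. *Suppose that $v_1=v_2$, that $f_2(s)=f_1(s+\Delta)+p_0$ for constants $\Delta,p_0$, and that $f_1$ is not uniformly curved. Then no algorithm achieves $E(t)\le Ce^{-\lambda t}E(0)$, with fixed $C,\lambda>0$, for all sufficiently small $E(0)$.*
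2. *Suppose that $f_1$ and $f_2$ are straight lines. Then a constant disturbance of size $\bar d$ forces $\limsup_{t\to\infty}E\ge\kappa\sqrt{\bar d}$, where $\kappa>0$ depends only on $v_1,v_2,W$.*

*Proof.* See Appendix E. ∎

For robots of equal airspeed on a common path, Theorems 1, 3 and 4 give a complete classification.

| Path | Example | Problem 1 is solvable exactly when | Exponential stability |
|---|---|---|---|
| Uniformly curved | figure eight, helix | $\mathcal G$ has a root | achievable |
| Slack, not uniformly curved | logarithmic spiral | $\mathcal G$ has a root | impossible |
| Taut | line, parabola | $\mathcal G$ is strongly connected | impossible |

## VI. Conclusion and future work

For formations that can be flown with a turn-rate margin, losing speed control adds exactly one requirement to the usual consensus condition: robots on taut paths must be able to inform everyone. When it is met, a guiding vector field with scalar messages achieves global coordination within the turn-rate limits.

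The results concern a kinematic model, and we report no flight tests. Three questions remain. i) Collision avoidance during large transients is not addressed. ii) For slack paths that are not uniformly curved, our lane field comes from an existence argument that uses the whole path, and an online construction would be useful. iii) Assumption 1 excludes paths that use the full turn rate.

## Appendix A: Proof of Theorem 1

Suppose that statement 2 holds. By Lemma 1, we can give waiting fields to the robots on taut paths and two-way fields to the others. Theorem 2 then gives statement 3, which implies statement 1. It remains to derive statement 2 from statement 1.

Say that a robot *starts at $a$* if $w(0)=a$, $p(0)=f(a)$ and $\dot p(0)=f'(a)$. If all robots start at $a$, stability gives $E\equiv0$. Then $p=f(w)$ and $\dot p=f'(w)$. Since $f$ is an immersion and $w$ is continuous, $w(t)=a+t$. Because the algorithm is distributed,

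$$
w_j(t)=a+t\quad\text{whenever all robots that reach }j\text{ start at }a. \tag{14}
$$

Fix $\delta>0$ such that $E(0)\le\delta$ implies both $E\le1$ and $E\to0$.

*There is a root.* Otherwise $\mathcal G$ has two distinct strongly connected components without incoming edges. Start one of them at $0$ and all other robots at $\delta$. By (14), $E(t)\ge\delta$ for all $t$, a contradiction.

*Robots on taut paths are roots.* Suppose that Robot $i$ has a taut path and does not reach Robot $j$. Start $i$ at a large value $a$ and all others at $a+\delta$. By (14) and $E\to0$, we have $w_i(t)-t\to a+\delta$. We now drop the index $i$.

For $k=0,1,\dots$, let $t_k$ be the first time at which $w=a+k$. Then $t_k\to\infty$ and $k-t_k\to\delta$. Let $\eta$ be the piecewise affine curve with $\eta(a+k)=p(t_k)$, and put $\zeta:=\eta-f$. Then

$$
|\zeta|\le1+V,\qquad\zeta(a)=0,\qquad\zeta(a+k)\to0 .
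$$

Convexity gives $F(p(t_{k+1})-p(t_k))\le t_{k+1}-t_k$, so $\int_a^{a+k}F(\eta')\le t_k$.

Write $f'=b+l$ as in Definition 1. For large $s$, the point $b(s)$ is within $v/2$ of $\mathcal S$, where the nearest-point projection onto $\mathcal S$ is Lipschitz. Its projection $\hat b$ therefore has finite variation there, and $|f'-\hat b|\le2|l|$. The function $m:=\nabla F(\hat b)$ is bounded and also has finite variation. By (3) and integration by parts,

$$
\begin{aligned}
k-t_k&\le\int_a^{a+k}(1-m\cdot\eta')
=\int_a^{a+k}(1-m\cdot f')-\int_a^{a+k}m\cdot\zeta'\\
&\le C\int_a^\infty|l|^2+(1+V)\operatorname{Var}(m;[a,\infty))+C|\zeta(a+k)| ,
\end{aligned}
$$

with $C$ independent of $a$. Letting $k\to\infty$ and then $a\to\infty$ gives $\delta\le0$, a contradiction. ∎

## Appendix B: Proof of Lemma 1

**Part 1.** Let $\bar h:=(f'-W)/v$. Solve $\omega'=-(\omega\cdot\bar h')\bar h$ from a unit vector $\omega(0)\perp\bar h(0)$. Then $\omega$ is a $C^2$ unit field orthogonal to $\bar h$, with bounded derivative.

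Fix $L^2$-orthonormal functions $\beta_0,\dots,\beta_n\in C_c^\infty(0,1)$. For each integer $k$, the $n+1$ vectors $\int_k^{k+1}\beta_j(s-k)\omega(s)\,ds\in\mathbb R^n$ are linearly dependent. Choose a linear relation with a unit coefficient vector $(a_{kj})_j$, and set $\beta(s):=\sum_ja_{kj}\beta_j(s-k)$ on $[k,k+1]$.

The function $z(s):=\int_0^s\beta\omega$ vanishes at the integers, and it is $C^3$ with $z,z',z''$ bounded. Moreover,

$$
\int_k^{k+1}|z'|^2=1,\qquad|f'+\alpha z'-W|^2=v^2+\alpha^2|z'|^2 .
$$

By (2), inequality (6) holds with $G=\kappa|z'|^2$.

**Part 3.** Suppose that $z=f-\bar\eta$ is a lane field and that $F(\bar\eta')\le1$. Then $f'+\alpha z'=(1+\alpha)f'-\alpha\bar\eta'$. For $-1\le\alpha\le0$, convexity gives

$$
F(f'+\alpha z')\le1-|\alpha|\,(1-F(\bar\eta')).
$$

For $\alpha\ge0$, subadditivity gives $1+\alpha\le F(f'+\alpha z')+\alpha F(\bar\eta')$. Hence (7) holds with

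$$
G=1-F(\bar\eta'). \tag{15}
$$

For $\bar\eta(s)=\frac1L\int_s^{s+L}f$, the map $f-\bar\eta$ is a lane field, and (5) gives $G\ge1-\theta$.

**Part 2.** Call $\int(1-F(\gamma'))$ the *gain* of a curve $\gamma$ on its parameter interval. Let $f$ be slack, and fix $a\ge0$.

*Step 1: there is a shortcut beyond $a$.* We claim that $f+\zeta$ has gain at least $1$ for some $\zeta\in C_c^\infty((a,\infty);\mathbb R^n)$ with $\|\zeta\|_\infty\le1$. Suppose not, and put $m:=\nabla F(f')$.

Since $F$ is smooth near $\mathcal S$ and globally Lipschitz, $F(f'+\xi)\le1+m\cdot\xi+C|\xi|^2$ for all $\xi$. Thus $-\int m\cdot\zeta'\le1+C\|\zeta'\|_2^2$ whenever $\|\zeta\|_\infty\le1$. Scaling and changing sign give, for all test functions,

$$
\Big|\int m\cdot\zeta'\Big|\le(1+C)\max\{\|\zeta\|_\infty,\|\zeta'\|_2\}.
$$

Apply the Hahn–Banach theorem to the subspace $\{(\zeta,\zeta')\}$ of $C_0\times L^2$, followed by the Riesz representation theorems. We obtain a finite vector measure $M$ and $l\in L^2$ such that

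$$
\int m\cdot\zeta'=\int\zeta\cdot dM+\int l\cdot\zeta'.
$$

Therefore $m=b+l$ almost everywhere on $(a,\infty)$, where $b(s)=\text{const}-M((a,s])$ has finite variation.

Let $m_0:=\min_{\mathcal S}|\nabla F|>0$. The map $\Psi(\xi):=W+v\xi/\max\{|\xi|,m_0\}$ is Lipschitz, and $f'=\Psi(m)$. The decomposition $f'=\Psi(b)+(\Psi(m)-\Psi(b))$ shows that $f$ is taut, a contradiction.

*Step 2: the shortcut can be made nowhere slower than the path.* Let $[a,a_1]$ contain the support of $\zeta$. Consider the Lipschitz curves on $[a,a_1]$ that satisfy $|\gamma-f|\le1$ and equal $f$ at both ends. Their gains are at most $a_1-a$. Choose such a curve $\gamma$ whose gain $J$ is at least $1$ and within $1$ of the supremum. Put $H(s):=\int_a^s(1-F(\gamma'))$.

For $s_1<s_2$, replace $\gamma-f$ on $[s_1,s_2]$ by its affine interpolant. The new curve is admissible. By subadditivity, its gain on $[s_1,s_2]$ is at least $-2/(v-|W|)$. Near-optimality of $\gamma$ therefore gives

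$$
H(s_2)-H(s_1)\ge-K,\qquad K:=1+\frac2{v-|W|}. \tag{16}
$$

Define $H^*(s):=\min\{J,\max_{[a,s]}H\}$. This function is nondecreasing from $0$ to $J$, and it is $1$-Lipschitz because $H'\le1$. By (16) and $H(a_1)=J$, we have $|H^*-H|\le K$.

Reparameterize $\gamma$ by flight time, writing $\gamma(s)=\hat\gamma(s-H(s))$. Then $\hat\gamma$ is defined on $[a,a_1-J]$, and $F(\hat\gamma(\tau_2)-\hat\gamma(\tau_1))\le\tau_2-\tau_1$ for $\tau_1\le\tau_2$. Set

$$
\eta(s):=\hat\gamma(s-H^*(s)).
$$

This curve equals $f$ at both ends, and $|\eta-f|\le1+VK$. Almost everywhere, $F(\eta')\le1-(H^*)'\le1$. In particular, its gain is at least $J\ge1$.

*Step 3: concatenation and smoothing.* Start at $a=0$ and repeat the construction from each right endpoint. The intervals have length at least $1$, so they cover $[0,\infty)$. Put $\eta=f$ on $(-\infty,0]$. The resulting curve is Lipschitz, with $\eta-f$ bounded, $F(\eta')\le1$ and $\int_0^\infty(1-F(\eta'))=\infty$.

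Let $\bar\eta$ be its convolution with a smooth, compactly supported probability density. Then $f-\bar\eta$ is a lane field. Jensen's inequality preserves both the bound on $F$ and the infinite gain. Equation (15) completes the proof. ∎

## Appendix C: Proof of Theorem 2

For later use, Steps 1–4 allow the disturbance (13) with $\bar d\le1$. Their constants do not depend on the initial condition. Differential inequalities hold almost everywhere.

**Step 1: well-posedness and turn rate.** Since $|c|\le\varepsilon$, the set $|\mu|\le\varepsilon$ is invariant. In this step, $O(\cdot)$ is uniform in the state and depends only on $v$, $W$, $\sup|f''|$ and the bounds on $z,z',z''$.

We have $A,B=f'+O(\varepsilon)$ and $D=f'-W+O(\varepsilon)$. Hence $P=O(\varepsilon)$, and $D\cdot B\ge v(v-|W|)/2$ for small $\varepsilon$. Thus $X=P\,\Theta(D,B)$, where $\Theta$ is smooth, has bounded derivatives and lies between positive constants on the relevant set. It follows that $X=O(\varepsilon)$ and $\rho=1+O(\varepsilon)$. We take $\varepsilon$ so small that

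$$
\rho,\ \dot w\in[\tfrac12,2].
$$

Next, $\dot x,\dot\mu=O(\varepsilon)$ and $\dot w=1+O(\varepsilon)$, so $\dot B,\dot D=f''(w)+O(\varepsilon)$. Differentiating $|f'-W|=v$ gives $(f'-W)\cdot f''=0$. Therefore $\dot P=-2D\cdot\dot D=O(\varepsilon)$, and so $\dot X=O(\varepsilon)$. Consequently,

$$
\dot g=\dot D+\dot XB+X\dot B=f''(w)+O(\varepsilon).
$$

Let $\Pi(a):=a/F(a)$. Since $\Pi(g)=g$, the Jacobian of $\Pi$ at $g$ maps $\dot g$ to itself. Also $\sigma,\dot\sigma=O(\varepsilon)$, because $\dot\Phi$ is bounded. Differentiating $W+vh_d=\Pi(g-\sigma)$ now gives $v\dot h_d=f''(w)+O(\varepsilon)$. As $h_d\perp\dot h_d$, we have $|\Omega h|\le|\dot h_d|$. Hence, for small $\varepsilon$,

$$
|u|\le|\dot h_d|+\pi\varepsilon\le\frac{\sup|f''|}v+O(\varepsilon)\le\bar u .
$$

This fixes $\varepsilon^*$.

The matrix $\Omega$ is skew-symmetric and $\Omega h_d=\dot h_d$. Thus $u\perp h$ and $\frac d{dt}\cos\psi=\varepsilon\psi\sin\psi$. For $\psi(0)<\pi$, this gives

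$$
\psi(t)=\psi(0)e^{-\varepsilon t}. \tag{17}
$$

The closed loop is locally Lipschitz for $\psi<\pi$.

If $\psi(0)=\pi$, write $h=h_d\cos\psi+\omega\sin\psi$, where $\omega(0)$ is the chosen unit normal. The equations $\dot\psi=-\varepsilon\psi$ and $\dot\omega=\Omega\omega$ keep $\omega$ a unit normal to $h_d$ and reproduce (12). They are locally Lipschitz, and (17) again holds.

All state derivatives are bounded, so solutions exist for all time. Uniqueness shows that the algorithm is distributed.

**Step 2: convergence to the lane.** By (11), $\dot\Phi=v(h-h_d)+d-\rho\sigma$. Therefore

$$
\frac d{dt}|\Phi|\le v\psi+\bar d-\frac{\varepsilon|\Phi|}{2\sqrt{1+|\Phi|^2}}. \tag{18}
$$

**Step 3: agreement of the schedules.** By (11), $\dot y_i=1+c_i+\nu_i$, where $\nu_i:=(\rho_i-1)(1+c_i)$. Since $F(g)=1$, we have $|\nu_i|\le C|\Phi_i|$. Put

$$
Y:=\max_iy_i-\min_iy_i,\qquad I(t):=\int_t^{t+N}\max_i|\Phi_i| .
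$$

We claim that, for some $\kappa\in(0,1)$,

$$
Y(t+N)\le Y(t)-\kappa\min\{Y(t),1\}+CI(t),\qquad\max_{[t,t+N]}Y\le Y(t)+CI(t). \tag{19}
$$

The map (8) is globally Lipschitz. By Grönwall's inequality, it suffices to prove (19) for $\nu=0$, without the terms $CI(t)$.

Shift time to $0$ and subtract the common unit drift and a constant. Then $\dot y_i=c_i$, and the initial values range from $0$ to $Y_0:=Y(0)$. The maximum cannot increase and the minimum cannot decrease. This proves the second inequality. For the first, let $a:=\min_i\varepsilon_i/N$ and consider two cases.

*Case A: some root starts at a value at most $Y_0/2$.* Set $U_i:=Y_0-y_i\ge0$. Both kinds of $\varphi_i$ are $1$-Lipschitz, so $\varphi_i(U_i-U_j)\le U_i-\tanh U_j$. Every robot therefore satisfies $\dot U_i\ge-U_i$ and

$$
\dot U_i\ge-U_i+a\tanh U_j\qquad(j\in\mathcal N_i). \tag{20}
$$

The chosen root has $U\ge e^{-N}Y_0/2$ on $[0,N]$.

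*Case B: all roots start above $Y_0/2$.* Set $U_i:=y_i\ge0$. Roots listen only to roots, so they keep $U\ge Y_0/2$. Every other robot is two-way. Since $\tanh(U_j-U_i)\ge\tanh U_j-U_i$, it satisfies (20).

In either case, suppose that $U_j\ge\kappa_k\min\{Y_0,1\}$ on $[k,N]$ and that (20) holds for the pair $i,j$. Integrating over the last unit of time gives, on $[k+1,N]$,

$$
U_i\ge ae^{-1}\tanh(\kappa_k\min\{Y_0,1\})\ge\kappa_{k+1}\min\{Y_0,1\},
$$

where $\kappa_{k+1}:=ae^{-1}\tanh\kappa_k$. Start from $\kappa_0=e^{-N}/2$ and follow shortest directed paths, from the chosen root in Case A and from the set of roots in Case B. These have at most $N-1$ edges. Hence all $U_i(N)$ lie in $[\kappa\min\{Y_0,1\},Y_0]$, which proves (19).

Finally, $|c|\le Y$ and $\dot\mu=\rho(c-\mu)$ give

$$
\frac d{dt}|\mu|\le2Y-\tfrac12|\mu|. \tag{21}
$$

**Step 4: the lead.** We have $P=-(v+|D|)(|D|-v)$. Applying (2) to $(1+\mu)A$ yields

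$$
\dot x=\Lambda(t)\,\big(1-F(A)-\mu F(A)\big),
$$

where $\Lambda(t)$ lies between positive constants.

For a waiting robot, $c\le0$ and hence $\mu\le0$. Since $|F(A)-1|\le C|x|$, we get $\dot x\ge-C|x|$, so $x$ stays nonnegative and (6) applies. For a two-way robot, (7) applies. Thus

$$
\frac d{dt}|x|\le C|\mu|-\kappa\,G(w)\tanh^r|x|, \tag{22}
$$

with $r=2$ for waiting robots and $r=1$ for two-way robots.

The formula for $\dot x$ also gives $|X|\le C(|x|+|\mu|)$, and hence $|g-f'(w)|\le C(|x|+|\mu|)$. Together with $|W+vh_d-g|\le C|\Phi|$ and $w=y+x-\mu$, this shows that

$$
E\le C\Big(Y+\max_i\big(|\Phi_i|+\psi_i+|x_i|+|\mu_i|\big)\Big). \tag{23}
$$

**Step 5: conclusion.** Let $d=0$ and $E(0)\le R$. Constants may now depend on $R$, but not otherwise on the initial condition.

Initially $q=f(w)$, $g=f'(w)$ and $y=w$. So $|\Phi(0)|$, $\psi(0)$ and $Y(0)$ are at most $CE(0)$. By (17) and (18), $|\Phi|\le CE(0)$ for all time. The last term of (18) is therefore at most $-\kappa|\Phi|$, and $\Phi$ decays exponentially.

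Summing (19) gives $Y\le CE(0)$, so $\min\{Y,1\}\ge\kappa Y$. Then (19) is a geometric contraction with exponentially decaying input. Using (21) as well, we obtain, for some $\lambda>0$,

$$
|\Phi|+\psi+Y+|\mu|\le Ce^{-\lambda t}E(0). \tag{24}
$$

By (22), $|x|\le C\int_0^\infty|\mu|\le CE(0)$. Hence $E(t)\le CE(0)$ by (23), which proves uniform stability.

Again by (22), $|x(t)|-C\int_0^t|\mu|$ is nonincreasing and bounded below, so $|x|$ has a limit. Moreover, $\int_0^\infty G(w)\tanh^r|x|\,dt<\infty$. On the other hand,

$$
\int_0^\infty G(w(t))\,dt\ge\frac12\int_{w(0)}^\infty G=\infty .
$$

The limit must be zero, and (23) gives $E\to0$.

Finally, $c_i$ and $\nu_i$ are integrable, so $y_i(t)-t$ converges. Since $Y,x,\mu\to0$, all $w_i(t)-t$ have the same finite limit. ∎

## Appendix D: Proof of Theorem 3

Put $x_k:=|x(4k)|$ and $\delta_k:=C\int_{4k}^{4k+4}|\mu|$, with $C$ from (22). On $[4k,4k+4]$, inequality (22) gives

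$$
x_{k+1}-\delta_k\le|x(t)|\le x_k+\delta_k .
$$

During this interval $w$ advances by at least $2$, so it crosses a full interval between consecutive integers. Hence $\int_{4k}^{4k+4}G(w)\,dt\ge\kappa$ for both kinds of robot. Integrating (22) gives

$$
x_{k+1}\le x_k+\delta_k-\kappa\tanh^r\big((x_{k+1}-\delta_k)_+\big). \tag{25}
$$

**Part 1.** Since $|x|\le CE(0)$, we have $\tanh|x|\ge\kappa|x|$. For a two-way robot, (22) and (24) then give $|x|\le Ce^{-\lambda t}E(0)$, after decreasing $\lambda$. With (23), this proves the exponential bound.

For a waiting robot, (25) becomes $x_{k+1}\le x_k+\delta_k-\kappa(x_{k+1}-\delta_k)_+^2$, and $\delta_k$ decays exponentially. Choose $M\ge\max\{x_1,10/\kappa\}$ such that $\delta_k\le M/(2(k+1)^2)$ for all $k\ge1$. If $x_k\le M/k$ but $x_{k+1}>M/(k+1)$, then

$$
x_{k+1}\le\frac M{k+1}+\frac{5M/2-\kappa M^2/4}{(k+1)^2}\le\frac M{k+1},
$$

a contradiction. Thus $x_k\le M/k$ by induction, and $E=O(1/t)$.

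**Part 2.** The turn-rate bound was proved in Step 1 of Appendix C. Let $\bar d>0$ be small. By (17) and (18), $\limsup|\Phi|\le C\bar d$. So (19) eventually gives

$$
Y(t+N)\le Y(t)-\kappa\min\{Y(t),1\}+C\bar d .
$$

If $C\bar d<\kappa$, iteration and the second inequality of (19) give $\limsup Y=O(\bar d)$. By (21), $\delta_k\le\delta:=C\bar d$ for large $k$.

Choose a constant $M>1$ with $\kappa((M-1)/2)^r\ge2$, where $\kappa$ is from (25). Take $d_0$ so small that $M\delta^{1/r}\le1$. Since $\tanh s\ge s/2$ on $[0,1]$, inequality (25) shows that $x_{k+1}\ge M\delta^{1/r}$ implies $x_{k+1}\le x_k-\delta$. Hence, for large $k$,

$$
x_{k+1}\le\max\{M\delta^{1/r},\,x_k-\delta\}.
$$

Thus $\limsup|x|\le C\bar d^{1/r}$, and (23) completes the proof. None of these constants depends on the initial condition. ∎

## Appendix E: Proof of Theorem 4

**Part 1.** Write $f=f_1$, and suppose that the exponential bound holds. For each integer $k\ge2$, condition (5) fails with $L=k$ and $\theta=1-k^{-2}$. So there is a parameter interval $I_k$ of length $k$ whose chord $a_k$ satisfies $F(a_k)>k-1/k$.

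Let $b_k:=a_k/F(a_k)$ and $m_k:=\nabla F(b_k)$. Then

$$
\int_{I_k}(1-m_k\cdot f')=k-F(a_k)<\frac1k,
$$

and the integrand is nonnegative. By (3), $\int_{I_k}|f'-b_k|^2\le C/k$. Since $f'$ is Lipschitz, $\beta_k:=\sup_{I_k}|f'-b_k|\to0$.

Fix $T>0$ and a small $\delta>0$. Start Robot 1 at the midpoint of $I_k$ and all other robots $\delta$ ahead, in the sense of Appendix A. Then $E(0)=\delta$.

Let $s_1:=w_1$ and $s_2:=w_2+\Delta$. While $s_i$ stays in $I_k$, the quantity $s_i-m_k\cdot f(s_i)$ changes by at most $1/k$. Also, by (3), $0\le1-m_k\cdot\dot p_i\le C(E^2+\beta_k^2)$. Hence

$$
|s_i(t)-s_i(0)-t|\le\frac1k+CE(t)+C\int_0^t(E^2+\beta_k^2),\qquad i=1,2 .
$$

For $t\le T$, the right side is bounded independently of $k$. So for large $k$, neither $s_i$ leaves $I_k$ before time $T$.

Compare the two estimates at $t=T$, use $|w_1-w_2|\le E$ and the exponential bound, and let $k\to\infty$. We obtain

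$$
\delta\le C(\delta e^{-\lambda T}+\delta^2),
$$

with $C$ independent of $T$ and $\delta$. This is false for large $T$ and small $\delta$.

**Part 2.** For $i=1,2$, write $f_i(s)=f_i(0)+sb_i$ and $m_i:=\nabla F_i(b_i)$. Take $d_1=-\bar d\,m_1/|m_1|$ and all other disturbances zero. By (3), $m_1\cdot\dot p_1\le1-\bar d|m_1|$.

We may assume that $E$ is bounded. Since $m_i\cdot b_i=1$, the difference $m_1\cdot p_1-m_2\cdot p_2$ is then bounded. Therefore

$$
\liminf_{T\to\infty}\frac1T\int_0^T(1-m_2\cdot\dot p_2)\,dt\ge\bar d\,|m_1|\ge\frac{\bar d}{v_1+|W|}.
$$

By (3), the integrand is at most $E^2/(2v_2(v_2-|W|))$. Hence $\limsup E\ge\kappa\sqrt{\bar d}$. ∎
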